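# Estimation of Entropy from Samples and Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of estimating the entropy of an unknown distribution on $N$ items when, besides drawing samples, we may request comparisons between two items of our choice. Comparisons follow the Bradley-Terry-Luce model with the unknown probabilities as weights, which is the pair-conditional sampling model of distribution testing. With samples alone, constant accuracy takes $\Theta(N/\log N)$ observations. We prove that with comparisons, the number of queries necessary and sufficient for additive error $\varepsilon$ is
$$\Theta\big(N^{1/3}\varepsilon^{-4/3}+\varepsilon^{-2}\log^2N\big).$$
Learning the entire distribution up to a relabeling of its items takes $\Theta(N^{1/3}\varepsilon^{-4/3}+\varepsilon^{-3}\log N)$ queries when $\varepsilon\ge N^{-9/10}$. We also determine how the two resources trade off. Beyond a minimum budget of each, $n$ samples and $m$ comparisons suffice to estimate entropy when $nm\min\{n,m\}\gtrsim N/\varepsilon^4$. This condition is necessary up to a constant when $n\le m$, and up to a factor $\log^3N$ otherwise. Our algorithm selects logarithmically many reference items, calibrates their probabilities from short matches against random opponents, and measures all other items against them.

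## 1 Introduction

A retailer with a very large catalog may wish to know whether demand is concentrated on a few products or spread over many. Purchase records settle this slowly, because most products never appear in them. The retailer can also offer two products and see which one is chosen. Such an experiment returns one noisy bit about two items. How much can these bits reveal about a global quantity such as entropy?

To formalize the question, let $p$ be an unknown distribution on $[N]\triangleq\{1,\dots,N\}$. An algorithm adaptively makes queries of two kinds. A *sample* returns an independent item $X\sim p$. A *comparison*, or *game*, names two items $x,y$ and returns an independent outcome with
$$\mathbb P(x\text{ beats }y)=\frac{p_x}{p_x+p_y}.\tag{1}$$
This is the *Bradley-Terry-Luce (BTL) model* [1, 2], and the two oracles together form the *pair-conditional* model of Canonne, Ron, and Servedio [3]. A game between two items of probability zero is a fair coin flip; our algorithms never request one. We wish to estimate the entropy $H(p)\triangleq-\sum_xp_x\log p_x$ and, more generally, the *histogram* of $p$, i.e., the multiset of its probabilities.

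**Table 1.** Query bounds with and without comparisons. Histogram bounds without comparisons are shown for fixed $\varepsilon$.

| Estimation problem | Samples only | Samples and comparisons |
|---|---|---|
| Entropy | $\Theta\big(\frac{N}{\varepsilon\log N}+\frac{\log^2N}{\varepsilon^2}\big)$ [7–9] | $\Theta\big(\frac{N^{1/3}}{\varepsilon^{4/3}}+\frac{\log^2N}{\varepsilon^2}\big)$ (Theorem 1) |
| Histogram | $\Theta\big(\frac{N}{\log N}\big)$ [7, 10] | $\Theta\big(\frac{N^{1/3}}{\varepsilon^{4/3}}+\frac{\log N}{\varepsilon^3}\big)$ (Theorem 2) |

**Contributions.** Our main result determines the query complexity of entropy estimation in the pair-conditional model up to universal constants, for every sufficiently small $\varepsilon$. To our knowledge, the best previous upper bound in this model was the nearly linear one obtained by ignoring comparisons. Our second result does the same for histograms when $\varepsilon\ge N^{-9/10}$. It implies that the distance to any label-invariant property can be estimated to constant accuracy with $O(N^{1/3})$ queries. Our third result treats samples and comparisons as separate budgets and identifies $nm\min\{n,m\}$ as the quantity that governs the problem.

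**Related work.** Entropy and histogram estimation from samples are well understood [7–10]. Much stronger oracles remove the polynomial dependence on $N$. If one may condition on arbitrary subsets, label-invariant problems take polylogarithmically many queries [4] or fewer [6]. If normalized probabilities can be evaluated, entropy takes about $\varepsilon^{-2}\log^2N$ queries [11, 12]. Work on pair-conditional queries has concentrated on uniformity, identity, and equivalence testing, and on distance to uniformity, all of which take at most polylogarithmically many queries [3, 5].

The closest earlier results concern estimating a sum of weights. Motwani, Panigrahy, and Xu [13] showed that about $N^{1/3}$ uniform and weight-proportional samples suffice when every sample *reveals its exact weight*. Beretta and Tětek [14] obtained the order $N^{1/3}\varepsilon^{-4/3}$. The strategy of using collisions for heavy items and uniform sampling for light ones is theirs, as is the type of hard instance in Appendix C.2. Their algorithms cannot be simulated within our budget. Measuring a weight ratio $\rho\ge1$ to relative accuracy $\varepsilon$ by direct games costs order $\rho/\varepsilon^2$ queries, and $\rho$ can be polynomial in $N$.

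We use several other known tools. Covers by sampled reference items appear in [3]. Comparing a reference item with both uniform and sampled opponents, and playing until a first win, appear in [5]. Our calibration identities are of the bridge sampling type [15]. We also use DeGroot's unbiased estimator of a logarithm [16], von Neumann's rejection device [17], and multilevel Monte Carlo [18]. Estimating individual BTL weights first and their distribution second is a technique used for passive tournaments in [19]. The Poissonization and moment matching in Appendix C.4 follow the method of [9].

**Notation.** Logarithms are natural. The symbols $c,C,N_0,\varepsilon_0$ and all asymptotic notation refer to positive universal constants, and $c,C$ may change between occurrences. We write $t_x\triangleq\log p_x$ and $\sigma(v)\triangleq1/(1+e^{-v})$, so that $x$ beats $y$ with probability $\sigma(t_x-t_y)$. We often use
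$$\tfrac14e^{-|v|}\le\sigma(v)(1-\sigma(v))\le e^{-|v|}.\tag{2}$$

## 2 Estimation algorithm

**Overview.** Since $H(p)=-\mathbb E[t_X]$, we would like to know the log-probability of a random sample. Games only measure differences of log-probabilities, and they do so cheaply only for items of similar probability. We therefore choose reference items, called *anchors*, so that almost every sample is close to one of them. We then estimate the absolute probability of each anchor, with an accuracy that depends on the mass near it. Finally, we measure fresh samples against the anchors.

**Estimation error.** Let $Q_{\mathsf H}(N,\varepsilon)$ be the least $q$ such that some algorithm making at most $q$ queries estimates $H(p)$ within $\varepsilon$, with probability at least $2/3$, for every $p$. For histograms, let $\Phi_p(z)\triangleq\mathbb P_{X\sim p}(t_X\le z)$ and consider the *sorted $\ell^1$* and *relative earthmover* [7] distances
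$$d_{\mathsf{sort}}(p,p')\triangleq\min_{\text{permutations }\pi}\sum_x|p_x-p'_{\pi(x)}|,\qquad d_{\mathsf{EM}}(p,p')\triangleq\int_{\mathbb R}|\Phi_p(z)-\Phi_{p'}(z)|\,dz.$$
Define $Q_{\mathsf{sort}}$ and $Q_{\mathsf{EM}}$ analogously, for algorithms that output a distribution on $[N]$. We have $d_{\mathsf{sort}}\le2d_{\mathsf{EM}}$ (Lemma 8).

**Setup.** Let $N\ge N_0$ and $1/N\le\varepsilon\le1$, and put
$$\Lambda\triangleq\lceil3\log N\rceil,\qquad M\triangleq\lceil\Lambda^2/\varepsilon\rceil,\qquad R\triangleq\lceil\Lambda/\varepsilon^2+\Lambda^7/\varepsilon\rceil.$$
The algorithm takes budgets $n$ and $m$ satisfying
$$r\triangleq\min\{n,m\}\ge\Lambda R,\qquad nmr\ge N/\varepsilon^4.\tag{3}$$
It will use $O(n)$ samples and $O(m)$ games. The reference level $p_*\triangleq\min\{1,m\varepsilon^2/N\}$ satisfies
$$1/N\le p_*\le1,\qquad Np_*\le m\varepsilon^2,\qquad nrp_*\ge\varepsilon^{-2}.\tag{4}$$
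A *long match* consists of $O(\Lambda)$ games between two items. By Hoeffding's inequality, we may fix its length so that the observed win fraction is within $0.005$ of its mean except with probability $N^{-4}$.

**Step 1: Select anchors.** Draw $100\Lambda M$ samples and process them in order. Each plays a long match against every existing anchor. It becomes an anchor if all of its win fractions lie outside $[\sigma(-2),\sigma(2)]$. Order the anchors $a_1,\dots,a_K$ from weakest to strongest according to these matches. For the analysis, define
$$\tau_j\triangleq t_{a_j},\qquad\theta_{xj}\triangleq\sigma(t_x-\tau_j),\qquad\beta_j\triangleq\sum_xp_x\theta_{xj}^2(1-\theta_{xj})^2.$$
By (2), $\beta_j$ is a smoothed version of the mass near anchor $j$. Call an item $x$ *covered* if $t_x\ge-\Lambda$ and $|t_x-\tau_j|\le4$ for some $j$.

**Step 2: Calibrate the anchors.** The *record* of an item against $a_j$ is its sequence of wins ($\mathsf W$) and losses ($\mathsf L$) in four fresh games. Draw a pool of $n$ samples, with empirical distribution $\bar p$. For each $j$, compute the following from fresh data.

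- $\hat\beta_j$ is the fraction of $R$ samples whose record is $\mathsf{WWLL}$.
- $U_j$ is $Np_*$ times the fraction of $m_j\triangleq R+\lceil m\hat\beta_j\rceil$ uniformly random items of $[N]$ whose record is $\mathsf{WWWL}$.
- $V_j$ is the average of $(\bar p_X/p_*)\,\mathbb 1\{\text{the record of }X\text{ is }\mathsf{WLLL}\}$ over $r_j\triangleq R+\lceil r\hat\beta_j\rceil$ samples $X$.

With $u_j\triangleq\tau_j-\log p_*$, these statistics have means $\beta_j$, $\beta_je^{-u_j}$, and $\beta_je^{u_j}$. The statistic $U_j$ is informative for light anchors and $V_j$ for heavy ones. Their difference handles both cases:
$$\hat\tau_j\triangleq\log p_*+\operatorname{arsinh}\Big(\frac{V_j-U_j}{2\hat\beta_j}\Big).\tag{5}$$
Let $\tilde\tau$ minimize $\sum_j\hat\beta_j|z_j-\hat\tau_j|$ over $-\Lambda\le z_1\le\dots\le z_K\le0$.

**Step 3: Estimate the entropy.** We use two experiments on an item $x$.

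- *Race $j$*, for $1\le j<K$. In each round, $x$ plays twice against $a_j$ and twice against $a_{j+1}$. Stop with $B_j=1$ if $x$ wins all four games of the round, and with $B_j=0$ if it loses all four. After $M$ undecided rounds, cut off the race with $B_j=0$. Set $B_0=1$ and $B_K=0$.
- *Streak $j$*, for $1\le j\le K$. Play $x$ against $a_j$ until the winner changes or $M$ games have been played. If the opening streak has length $D$, set $S_j=\pm\sum_{i=1}^D1/i$, with the positive sign if $x$ won that streak.

From a fresh sample $X$, we form one of the statistics
$$Y\triangleq\tilde\tau_1+(\tilde\tau_K-\tilde\tau_1)B_J,\qquad Z\triangleq\sum_{j=1}^K(B_{j-1}-B_j)S_j.\tag{6}$$
For $Y$, the index $J$ equals $j$ with probability proportional to $\tilde\tau_{j+1}-\tilde\tau_j$, and only race $J$ is run. If $\tilde\tau_K=\tilde\tau_1$, we set $Y=\tilde\tau_1$. For $Z$, all races are run, and streak $j$ is run only if $B_{j-1}\ne B_j$.

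The statistic $Y$ has large variance but costs $O(1)$ games on average. The statistic $Z$ corrects the error of rounding $X$ to an anchor. It costs more but has small variance.

**Algorithm, in summary.**

> **Algorithm 1: Estimating $H(p)$.**
> **Input:** $N$, $\varepsilon$, and budgets $n,m$ satisfying (3).
> 1. Select and order the anchors $a_1,\dots,a_K$.
> 2. Compute $\hat\tau$ by (5), and its monotone fit $\tilde\tau$.
> 3. Average $\Lambda R$ independent copies of $Y$ to get $\bar Y$, and $R$ independent copies of $Z$ to get $\bar Z$.
>
> **Output:** $\hat H=-\bar Y-\bar Z$.

The algorithm stops with an arbitrary output if it finds more than $\Lambda+1$ anchors, if a step is undefined, or if it exceeds a suitable constant multiple of either budget.

## 3 Main results

Throughout this section, $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$. Upper bounds are proved in Appendix B and lower bounds in Appendix C.

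**Tight bounds on entropy estimation.**

**Theorem 1 (Query Complexity of Entropy).**
$$Q_{\mathsf H}(N,\varepsilon)=\Theta\Big(\frac{N^{1/3}}{\varepsilon^{4/3}}+\frac{\log^2N}{\varepsilon^2}\Big).$$

The first term dominates when $\varepsilon\ge N^{-1/2}\log^3N$. In that range, the lower bound remains valid even if each comparison returns the exact ratio $p_x/p_y$ (Lemma 4). Thus, noisy binary outcomes cost only a constant factor more than exact ratios.

**Tight bounds on histogram estimation.**

**Theorem 2 (Query Complexity of Histograms).** *If $\varepsilon\ge N^{-9/10}$, then both $Q_{\mathsf{sort}}(N,\varepsilon)$ and $Q_{\mathsf{EM}}(N,\varepsilon)$ are*
$$\Theta\Big(\frac{N^{1/3}}{\varepsilon^{4/3}}+\frac{\log N}{\varepsilon^3}\Big).$$

At constant accuracy, the whole histogram is therefore as cheap as the entropy. For $N^{-9/10}\le\varepsilon\le N^{-1/5}$, entropy is strictly easier.

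**Trading samples for comparisons.**

**Theorem 3 (Two Budgets).** *Suppose that $\min\{n,m\}\ge C(\varepsilon^{-2}\log^2N+\varepsilon^{-1}\log^8N)$, and let*
$$\Gamma\triangleq\frac{nm\min\{n,m\}\,\varepsilon^4}{N}.$$
*Estimating $H(p)$ within $\varepsilon$ with probability at least $2/3$ for every $p$, using at most $n$ samples and $m$ comparisons, is:*

1. *possible if $\Gamma\ge C$;*
2. *impossible if $n\le m$ and $\Gamma\le c$;*
3. *impossible if $n>m$ and $\Gamma\le c/\log^3N$.*

Part 3 shows where comparisons differ from revealed weights. At constant accuracy, about $\sqrt N$ samples suffice if they carry their unnormalized weights [13, 14], and only a few collisions among them are needed. One might expect a few comparisons to replace those weights. However, the informative collisions can be hidden among many uninformative ones. With polylogarithmically many comparisons, $N/\mathrm{polylog}(N)$ samples are still required.

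All three upper bounds rest on the following two propositions, which assume the setup of Section 2 and are proved in Appendix A.

**Proposition 1 (Anchor Selection).** *Step 1 makes $O(R)$ queries, and with probability at least $0.97$:*

- **(A1)** *$\tau_1\ge-\Lambda$ and $\tau_{j+1}\ge\tau_j+1$ for all $j<K$, so that $K\le\Lambda+1$;*
- **(A2)** *the uncovered items have total mass at most $1/M$;*
- **(A3)** *$\beta_j\ge c\varepsilon/\Lambda^4$ for all $j$.*

**Proposition 2 (Calibration).** *Given anchors satisfying (A1) and (A3), with probability at least $0.98$, Step 2 uses $O(n)$ samples and $O(m)$ games and achieves*
$$\sum_{j=1}^K\beta_j|\tilde\tau_j-\tau_j|\le C\varepsilon.\tag{7}$$

Proposition 2 is the main technical step. The dominant error contributed by anchor $j$ decays exponentially in its distance from $\log p_*$. This is why calibrating $\Theta(\log N)$ anchors adds no logarithm to the term $N^{1/3}\varepsilon^{-4/3}$.

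## 4 Conclusion

Pairwise comparisons reduce the cost of estimating entropy and histograms from nearly linear in the alphabet size to its cube root, and we have determined both complexities up to constants. Two gaps remain: the factor $\log^3N$ in part 3 of Theorem 3, and the range $\varepsilon<N^{-9/10}$ in Theorem 2. We have not optimized the constants or the running time of the final projection in the histogram estimator.

## A Proofs of propositions

Under (A1), the $\tau_j$ are $1$-separated. Hence, for every $t\in\mathbb R$,
$$\sum_j(1+|t-\tau_j|)\,e^{-|t-\tau_j|/2}\le C.\tag{8}$$

### A.1 Proof of Proposition 1

Put $M'=100\Lambda M=O(\Lambda^3/\varepsilon)$. There are at most $M'(\Lambda+1)$ long matches, so the cost is $O(\Lambda^5/\varepsilon)=O(R)$.

Partition $[-\Lambda,0]$ into $\Lambda$ unit intervals, and group items into *cells* according to the interval containing $t_x$. Items outside the cells have total mass at most $Ne^{-\Lambda}\le N^{-2}\le1/(2M)$. Consider four events.

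1. Every sample lies in a cell. This fails with probability at most $M'/N^2=o(1)$.
2. No sample lies in a cell of mass below $1/(100\Lambda M')$. This fails with probability at most $0.01$.
3. The cells containing no sample have total mass at most $1/(2M)$. Since $ge^{-M'g}\le1/(eM')$ for all $g\ge0$, their expected mass is at most $\Lambda/(eM')\le1/(200M)$. So this fails with probability at most $0.01$.
4. Every long match is accurate within $0.005$. This fails with probability $o(1)$.

All four hold with probability at least $0.97$. On the fourth, a win fraction outside $[\sigma(-2),\sigma(2)]$ certifies that the two log-probabilities differ by at least $1$, with the observed sign. A win fraction inside this interval certifies that they differ by at most $3$.

Together with the first event, this gives (A1). Every sample is within $3$ of an anchor in log-probability, so every item in a sampled cell is covered, and the third event gives (A2). Finally, by (2), $\beta_j$ is at least a constant times the mass of the cell of $a_j$. The second event then gives (A3). ∎

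### A.2 Proof of Proposition 2

We first record how errors pass through the inverse hyperbolic sine.

**Lemma 1 (Stability of Inversion).** *For $u,\hat u\in\mathbb R$, let $\rho=|\sinh\hat u-\sinh u|/\cosh u$. Then*
$$|\hat u-u|\le4\rho+2|u|\,\mathbb 1\{\rho>1/2\}.$$

*Proof.* Integrating $\cosh(u+v)\ge e^{-|v|}\cosh u$ gives $\rho\ge1-e^{-|\hat u-u|}$. If $\rho\le1/2$, then $|\hat u-u|\le-\log(1-\rho)\le2\rho$. In general,
$$e^{|\hat u|}\le1+2|\sinh\hat u|\le3(1+\rho)e^{|u|}.$$
So $|\hat u-u|\le2|u|+\rho+\log3$, and $\log3\le3\rho$ when $\rho>1/2$. ∎

*Proof of Proposition 2.* Let $\kappa_j\triangleq\sum_xp_x\theta_{xj}(1-\theta_{xj})$. The Cauchy-Schwarz inequality, (2), and (8) give
$$\beta_j\le\kappa_j\le\sqrt{\beta_j},\qquad\sum_j\kappa_j\le C.\tag{9}$$
Let $\mathcal E$ be the event that $\beta_j/2\le\hat\beta_j\le2\beta_j$ for all $j$. By Chebyshev's inequality and (A3),
$$\mathbb P(\mathcal E^c)\le\sum_j\frac4{R\beta_j}=O(\Lambda^{-2}).$$
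On $\mathcal E$, we have $\sum_j\hat\beta_j\le C$. So Step 2 uses $O(n+r+KR)=O(n)$ samples and $O(m+r+KR)=O(m)$ games.

*Means.* Condition on any values of $\hat\beta_1,\dots,\hat\beta_K$ in $\mathcal E$. Fix $j$, write $a=a_j$, and drop the subscript $j$ except in $m_j$ and $r_j$. By (1), every item satisfies $p_x(1-\theta_x)=p_a\theta_x$. Therefore,
$$\mathbb E[U]=p_*\sum_x\theta_x^3(1-\theta_x)=\beta e^{-u},\qquad\mathbb E[V]=\frac1{p_*}\sum_xp_x^2\theta_x(1-\theta_x)^3=\beta e^u.$$

*Variances.* Since $m_j\ge m\beta/2$, (4) gives
$$\operatorname{Var}(U)\le\frac{Np_*\beta e^{-u}}{m_j}\le2\varepsilon^2e^{-u}.$$
For $V$, use $\mathbb E[\bar p_x^2]\le p_x/n+p_x^2$, the bound $r_j\ge\max\{R,r\beta/2\}$, and (4):
$$\begin{aligned}\mathbb E[\operatorname{Var}(V\mid\bar p)]&\le\frac1{r_jp_*^2}\sum_xp_x\theta_x(1-\theta_x)^3\Big(\frac{p_x}n+p_x^2\Big)\\&=\frac{\beta e^u}{r_jnp_*}+\frac{e^{2u}}{r_j}\sum_xp_x\theta_x^3(1-\theta_x)\\&\le2\varepsilon^2e^u+\frac{\kappa e^{2u}}R.\end{aligned}$$
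Moreover, $\mathbb E[V\mid\bar p]$ is the average of $e^u\theta_x^2(1-\theta_x)^2$ over the $n$ pool items $x$. Its variance is at most $\kappa e^{2u}/n\le\kappa e^{2u}/R$. Writing $s\triangleq\varepsilon e^{-|u|/2}$, we conclude that
$$\frac{\mathbb E[(V-U-2\beta\sinh u)^2]}{\cosh^2u}\le C\Big(s^2+\frac\kappa R\Big).$$

*Error of one anchor.* Define $\rho$ as in Lemma 1, with $\hat u=\hat\tau-\log p_*$. On $\mathcal E$, (5) gives
$$\beta\rho\le\frac{|V-U-2\beta\sinh u|}{\cosh u}+2|\hat\beta-\beta|.$$
Remove the conditioning and use $\operatorname{Var}(\hat\beta)\le\kappa/R$ to obtain $\mathbb E[\mathbb 1_{\mathcal E}\beta^2\rho^2]\le C(s^2+\kappa/R)$. By Markov's inequality,
$$\beta\,\mathbb P(\mathcal E,\rho>1/2)\le\min\Big\{\beta,\frac{C(s^2+\kappa/R)}\beta\Big\}\le Cs+\frac C{R\sqrt\beta}\le Cs+\frac{C\varepsilon}{\Lambda^2}.$$
The second inequality uses (9). The third uses (A3) and $R\ge\Lambda^4\varepsilon^{-3/2}$, which follows from the AM-GM inequality. Since $|u|\le\Lambda$, Lemma 1 yields
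$$\mathbb E\big[\mathbb 1_{\mathcal E}\,\beta_j|\hat\tau_j-\tau_j|\big]\le C\Big(\varepsilon(1+|u_j|)e^{-|u_j|/2}+\sqrt{\frac{\kappa_j}R}+\frac\varepsilon\Lambda\Big).$$

*Summation.* The first terms sum to $O(\varepsilon)$ by (8). The second terms sum to $O(\sqrt{K/R})=O(\varepsilon)$ by (9). The third terms sum to $O(\varepsilon)$ by (A1).

Finally, $\tau$ is feasible in the minimization defining $\tilde\tau$, so
$$\sum_j\hat\beta_j|\tilde\tau_j-\tau_j|\le2\sum_j\hat\beta_j|\hat\tau_j-\tau_j|.$$
On $\mathcal E$, we may replace $\hat\beta_j$ by $\beta_j$ at the cost of a constant. Markov's inequality now gives (7). ∎

## B Upper bounds for entropy and histogram estimation

In B.1–B.3, we condition on an outcome of Steps 1 and 2 that satisfies (A1)–(A3) and (7). Such an outcome has probability at least $0.95$. Splitting the uncovered items according to whether $t_x\ge-\Lambda$ gives
$$\sum_{x\text{ uncovered}}p_x|t_x|\le\frac\Lambda M+N\Lambda e^{-\Lambda}\le C\varepsilon.\tag{10}$$

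### B.1 Races and streaks

For an item $x$ with $p_x>0$, write $v_j=t_x-\tau_j$. Define $\phi_0=1$, $\phi_K=0$, and $\phi_j=\sigma(2v_j+2v_{j+1})$ for $1\le j<K$. The weights $\psi_j(x)\triangleq\phi_{j-1}-\phi_j$ are nonnegative and sum to one.

**Lemma 2 (Races and Streaks).** *Let $x$ be covered.*

1. *Each round of each race is decisive with probability at least $c$.*
2. *If races are never cut off, then $\mathbb E[B_j]=\phi_j$ and $\psi_j(x)\le\mathbb P(B_{j-1}\ne B_j)\le Ce^{-2|v_j|}$.*
3. *Streak $j$ takes at most $3e^{|v_j|}$ games in expectation, and*
$$|\mathbb E[S_j]-v_j|\le2e^{|v_j|}/M,\qquad\mathbb E[S_j^2]\le8e^{|v_j|}.$$

*Proof.* Since $x$ is covered, either $t_x\le\tau_j+4$ or $t_x\ge\tau_{j+1}-4$. It then loses all four games, or wins all four, with probability at least $\sigma(-4)^4$. This proves part 1.

The ratio of the probabilities of four wins and four losses is $e^{2v_j+2v_{j+1}}$, so $\mathbb E[B_j]=\phi_j$. The bound on $\mathbb P(B_{j-1}\ne B_j)$ is trivial if $|v_j|\le4$. If $v_j<-4$, coverage forces $j\ge2$ and $v_{j-1}\le4$. Hence,
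$$\mathbb P(B_{j-1}\ne B_j)\le\phi_{j-1}+\phi_j\le2\phi_{j-1}\le2e^8e^{-2|v_j|}.$$
The case $v_j>4$ is symmetric, using $1-\phi_{j-1}\le1-\phi_j$ and $v_{j+1}\ge-4$. This proves part 2.

For part 3, let $\theta=\sigma(v_j)$. Then
$$\mathbb E[S_j]=\sum_{i=1}^M\frac{\theta^i-(1-\theta)^i}i.$$
The infinite series equals $\log(\theta/(1-\theta))=v_j$. Its tail has absolute value at most $1/(M\min\{\theta,1-\theta\})\le2e^{|v_j|}/M$. Also,
$$\mathbb E[D]\le\sum_{i\ge1}\big(\theta^i+(1-\theta)^i\big)\le2e^{|v_j|}.$$
The remaining claims follow because at most $D+1$ games are played and $S_j^2\le4D$. ∎

### B.2 Accuracy and cost of Algorithm 1

Define $Y^\circ$ and $Z^\circ$ as in (6), except that races are never cut off and both variables equal zero when $X$ is uncovered. Couple them with $Y$ and $Z$ by using the same game outcomes. By (A2) and Lemma 2, the probability that $X$ is uncovered or some race is cut off is at most
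$$1/M+\Lambda(1-c)^M\le2/M.$$
All four variables are bounded by $C\Lambda^2$ in absolute value. Thus,
$$|\mathbb E[Y]-\mathbb E[Y^\circ]|+|\mathbb E[Z]-\mathbb E[Z^\circ]|\le C\varepsilon,\qquad\mathbb E[Z^2]\le\mathbb E[(Z^\circ)^2]+C\Lambda^2\varepsilon.\tag{11}$$

*Bias.* For covered $x$, summation by parts gives
$$\mathbb E[Y^\circ\mid X=x]=\tilde\tau_1+\sum_{j<K}(\tilde\tau_{j+1}-\tilde\tau_j)\phi_j=\sum_j\psi_j(x)\tilde\tau_j.$$
Given $X$, the streaks are independent of the races. So Lemma 2 and (8) give
$$\mathbb E[Z^\circ\mid X=x]=\sum_j\psi_j(x)(t_x-\tau_j)+O(1/M).$$
These two expectations add up to $t_x+\sum_j\psi_j(x)(\tilde\tau_j-\tau_j)+O(1/M)$. By Lemma 2 and (2),
$$\sum_{x\text{ covered}}p_x\psi_j(x)\le C\beta_j.$$
Combining this with (7), (10), and (11) yields $|\mathbb E[\hat H]-H(p)|\le C\varepsilon$.

*Variance.* For covered $x$, Minkowski's inequality, Lemma 2, and (8) give
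$$\mathbb E[(Z^\circ)^2\mid X=x]^{1/2}\le C\sum_j\big(e^{-2|v_j|}e^{|v_j|}\big)^{1/2}\le C.$$
Since $|Y|\le\Lambda$, it follows from (11) that
$$\operatorname{Var}(\hat H)\le\frac{\Lambda^2}{\Lambda R}+\frac{C(1+\Lambda^2\varepsilon)}R\le C\varepsilon^2.$$

*Cost.* For covered $x$, a copy of $Y^\circ$ takes $O(1)$ games in expectation. A copy of $Z^\circ$ takes $O(K+\sum_je^{-|v_j|})=O(\Lambda)$ games in expectation. On the exceptional event of probability at most $2/M$, copies of $Y$ and $Z$ take at most $O(M)$ and $O(\Lambda M)$ games, respectively. So Step 3 uses $O(\Lambda R)$ samples and $O(\Lambda R)$ games in expectation.

Chebyshev's and Markov's inequalities now show that, with overall probability at least $0.9$, Algorithm 1 has error at most $C\varepsilon$ and uses $O(n)$ samples and $O(m)$ games.

### B.3 The histogram estimator

We keep Steps 1 and 2 and replace Step 3. Given a sample $X$, play a long match against every anchor, and let $J$ index the anchor whose win fraction is closest to $1/2$. Since $\sigma(4)+0.01<\sigma(5)$, the event
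$$\mathcal G\triangleq\{X\text{ is covered and }|t_X-\tau_J|\le5\}$$
has probability at least $1-2/M$.

For $\ell\ge0$, let $\hat v_\ell$ be the empirical log-odds from $4^\ell$ fresh games of $X$ against $a_J$, clipped to $[-5,5]$. Let $T_\ell$ be $\tilde\tau_J+\hat v_\ell$, clipped to $[-\Lambda,0]$. The clipped log-odds is a Lipschitz function of the win fraction. So, given any $X$ and $J$, the variable $\hat v_\ell$ is within $C2^{-\ell}$ in expectation of the clipped value of $t_X-\tau_J$. Consequently,
$$\mathbb E|T_\ell-T_{\ell-1}|\le C2^{-\ell}.\tag{12}$$
Let $\ell_*=\lceil\log_2(1/\varepsilon)\rceil$. By (2), $\mathbb P(\mathcal G,J=j)\le C\beta_j$. Using (7) on $\mathcal G$, and (10) together with $\mathbb P(\mathcal G^c)\le2/M$ on its complement, we get $\mathbb E|T_{\ell_*}-t_X|\le C\varepsilon$. The distribution function $\Phi_*$ of $T_{\ell_*}$ therefore satisfies $\|\Phi_*-\Phi_p\|_{L^1}\le C\varepsilon$.

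Set $n_0=\lceil\Lambda^2/\varepsilon^2\rceil$ and $n_\ell=\lceil\Lambda\varepsilon^{-5/2}2^{-3\ell/2}\rceil$ for $\ell\ge1$. Let $\hat{\mathbb E}_\ell$ denote an average over $n_\ell$ independent repetitions, and define
$$\hat\Phi(z)\triangleq\hat{\mathbb E}_0\big[\mathbb 1\{T_0\le z\}\big]+\sum_{\ell=1}^{\ell_*}\hat{\mathbb E}_\ell\big[\mathbb 1\{T_\ell\le z\}-\mathbb 1\{T_{\ell-1}\le z\}\big].$$
Within one repetition, $T_\ell$ and $T_{\ell-1}$ share $X$ and $J$. Different levels use independent data. The function $\hat\Phi$ is unbiased for $\Phi_*$ and agrees with it outside $[-\Lambda,0]$. By the Cauchy-Schwarz inequality and (12),
$$\mathbb E\|\hat\Phi-\Phi_*\|_{L^1}^2\le\Lambda\int_{-\Lambda}^0\operatorname{Var}(\hat\Phi(z))\,dz\le\Lambda\Big(\frac\Lambda{n_0}+C\sum_{\ell=1}^{\ell_*}\frac{2^{-\ell}}{n_\ell}\Big)\le C\varepsilon^2.$$
Output a distribution $\hat p$ on $[N]$ that minimizes $\|\Phi_{\hat p}-\hat\Phi\|_{L^1}$ within $\varepsilon$. With overall probability at least $0.9$,
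$$d_{\mathsf{EM}}(\hat p,p)\le2\|\hat\Phi-\Phi_p\|_{L^1}+\varepsilon\le C\varepsilon.$$
The number of queries in this step is
$$O\Big(\sum_\ell n_\ell(\Lambda^2+4^\ell)\Big)=O\big(\Lambda^4\varepsilon^{-5/2}+\Lambda\varepsilon^{-3}\big).\tag{13}$$

### B.4 Proofs of the upper bounds in Theorems 1–3

Run the estimators with $\varepsilon$ divided by a large constant. If this takes $\varepsilon$ below $1/N$, estimate entropy from samples alone. By [9], that takes $O(N/(\varepsilon\log N)+\varepsilon^{-2}\log^2N)$ samples, which is $O(\varepsilon^{-2}\log^2N)$ in this range. This case does not arise in Theorem 2.

We have $\Lambda R=O(\Lambda^2/\varepsilon^2+\Lambda^8/\varepsilon)$. Part 1 of Theorem 3 follows from B.2 after dividing both budgets by a constant.

For Theorem 1, take $n=m=\lceil\max\{\Lambda R,N^{1/3}\varepsilon^{-4/3}\}\rceil$ and use $\Lambda^8=O(N^{1/3})$.

For Theorem 2, use the same budgets and add (13). The remaining terms are absorbed because
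$$\Lambda^2\varepsilon^{-2}\le\Lambda^4\varepsilon^{-5/2}\le C\big(N^{1/3}\varepsilon^{-4/3}\big)^{3/10}\big(\varepsilon^{-3}\big)^{7/10}\le C\big(N^{1/3}\varepsilon^{-4/3}+\varepsilon^{-3}\big).\qquad∎$$

## C Information theoretic lower bounds

### C.1 A two-point bound

**Lemma 3 (Variance Term).** $Q_{\mathsf H}(N,\varepsilon)\ge c\,\varepsilon^{-2}\log^2N$.

*Proof.* Give item $1$ mass $1-z$ and spread mass $z$ evenly over the other items. Take $z=\frac12\pm\delta$ with $\delta=2\varepsilon/\log(N-1)$. The two entropies differ by $4\varepsilon$, so an accurate estimator distinguishes the two distributions.

The log-odds of sampling item $1$, and the log-odds of any game, differ by $O(\delta)$ between them. The law of a sample given that it is not item $1$ is the same. By Lemma 7, $q$ queries give KL divergence $O(q\delta^2)$, so $q\ge c/\delta^2$. ∎

### C.2 A hidden support

**Lemma 4 (Hidden Support).** *Let $\varepsilon^{-2}\le n\le m$. Suppose that $n$ samples and $m$ comparisons suffice to achieve error $\varepsilon$ with probability $2/3$, either for entropy or in $d_{\mathsf{sort}}$. Then $n^2m\ge cN/\varepsilon^4$. This holds even if comparisons return exact ratios.*

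*Proof.* Suppose that $n^2m\le c_0N/\varepsilon^4$ for a small constant $c_0$. Then $m\le c_0N$. Put
$$s_0=\big\lceil n\sqrt{N/m}\,\big\rceil,\qquad s_1=s_0+\lceil4\varepsilon s_0\rceil.$$
We have $n/\sqrt{c_0}\le s_0\le2\sqrt{c_0}N$, and $\delta\triangleq s_1/s_0-1\in[4\varepsilon,5\varepsilon]$. Under hypothesis $b\in\{0,1\}$, let $p$ be uniform on a uniformly random set of $s_b$ items. The entropy gap $\log(1+\delta)$ and the sorted distance $2\delta/(1+\delta)$ both exceed $2\varepsilon$.

Replace each comparison by at most two queries that reveal whether a previously unseen item belongs to the support. These determine the law of any game, as well as any exact ratio. At least $N/2$ items always remain unseen, so each membership query is positive with probability at most $4s_0/N$.

Halt the algorithm if the number of positive answers exceeds $t=800ms_0/N$. This has probability at most $0.01$ under either hypothesis. Until then, the number $a$ of known members is at most $n+t\le s_0/2$.

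Given the history, the remaining members form a uniform subset of the $N'\ge N/2$ unseen items. A sample is a known member with probability $a/s_b$. Given whether this happens, its law does not depend on $b$. A membership query is positive with probability $(s_b-a)/N'$. By Lemma 7, the conditional KL divergences are at most $C\delta^2a/s_0$ for a sample and $C\delta^2s_0/N$ for a membership query. The total is at most
$$C\varepsilon^2\Big(\frac{n(n+t)}{s_0}+\frac{ms_0}N\Big)\le C\varepsilon^2n\sqrt{\frac mN}\le C\sqrt{c_0}.$$
For small $c_0$, no test can then succeed with probability $2/3-0.01$ under both hypotheses, a contradiction. ∎

Lemma 4 proves part 2 of Theorem 3. For Theorem 1, let $q=Q_{\mathsf H}(N,\varepsilon)$ and apply it with $n=m=\max\{q,\lceil\varepsilon^{-2}\rceil\}$. By Lemma 3, this maximum is $O(q)$, so $q\ge cN^{1/3}\varepsilon^{-4/3}$. Together with Lemma 3, this completes the proof of Theorem 1. ∎

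### C.3 Fano's method and the lower bound in Theorem 2

**Lemma 5 (Resolution Term).** *If $\varepsilon\ge N^{-9/10}$, then $Q_{\mathsf{sort}}(N,\varepsilon)\ge c\,\varepsilon^{-3}\log N$.*

*Proof.* Let $\eta=40\varepsilon$ and $k=\lfloor\log(N\eta/2)/(4\eta)\rfloor$, so that $k\ge c\varepsilon^{-1}\log N$. For $i\in[k]$, create a group of $2s_i$ items of weight $w_i=e^{-4\eta i}$, where $s_i=\lceil1/w_i\rceil$. This uses at most $2e^{4\eta k}/\eta\le N$ items, and the others get weight zero. Each group has total weight in $[2,4]$.

For $\omega\in\{0,1\}^k$, modify every group with $\omega_i=1$ by multiplying half of its weights by $1+\eta$ and half by $1-\eta$. Normalize to obtain $p^\omega$. The normalizing constant is at most $4k$ and does not depend on $\omega$. The intervals $[(1-\eta)w_i,(1+\eta)w_i]$ are disjoint, so the identity in Lemma 8 gives
$$d_{\mathsf{sort}}(p^\omega,p^{\omega'})\ge\sum_{i:\,\omega_i\ne\omega_i'}\frac{2s_iw_i\eta}{4k}\ge\frac\eta{2k}\,\big|\{i:\omega_i\ne\omega_i'\}\big|.$$
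By the Varshamov-Gilbert bound [20, Lemma 2.9], there are at least $2^{k/8}$ vectors at pairwise Hamming distance at least $k/8$. Their distributions are separated by at least $\eta/16>2\varepsilon$.

Relative to $p^0$, a sample has KL divergence at most $\chi^2(p^\omega\|p^0)\le\eta^2$. The log-odds of any game changes by at most $3\eta$. So a transcript of $q$ queries has divergence at most $2q\eta^2$ from its law under $p^0$. Fano's inequality (Lemma 7) gives $q\ge ck/\eta^2$. ∎

Lemmas 4 and 5 combine, as in C.2, to give the lower bound on $Q_{\mathsf{sort}}$. Since $Q_{\mathsf{sort}}(N,2\varepsilon)\le Q_{\mathsf{EM}}(N,\varepsilon)$, Theorem 2 follows. ∎

### C.4 Scarce comparisons and part 3 of Theorem 3

We hide a set of light items among heavier *decoys*. The decoys make the sample counts uninformative, and they make it rare for a repeated item to be light. The next lemma provides the required weights.

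**Lemma 6 (Matching Moments).** *Let $y_j=j^2/k^2$ for $j\in[k]$, let $0<\lambda_0\le1/(32k^3)$, and let $\lambda_1=(1+\delta)\lambda_0$ with $0<\delta\le1$. There are probability measures $\mu_0,\mu_1$ with equal moments up to degree $k-1$, where $\mu_b$ puts mass $1/2$ on $\lambda_b$ and mass $\omega_{bj}/2$ on $y_j$, such that*
$$\omega_{bj}\ge\frac3{4k},\qquad|\omega_{0j}-\omega_{1j}|\le4k^2\delta\lambda_0.$$

*Proof.* Let $L_1,\dots,L_k$ be the Lagrange basis polynomials for the nodes $y_j$, and set
$$\omega_{bj}=\frac1k+L_j(0)-L_j(\lambda_b).$$
For every polynomial $f$ of degree less than $k$, interpolation gives
$$\int f\,d\mu_b=\frac12f(0)+\frac1{2k}\sum_jf(y_j).$$
This proves equality of the moments and shows that the total mass is one. Next,
$$L_j(z)=L_j(0)\prod_{i\ne j}\Big(1-\frac z{y_i}\Big),\qquad|L_j(0)|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(k!)^2}{(k-j)!(k+j)!}\le2.$$
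So $|L_j'|\le2\sum_i1/y_i\le4k^2$ on $[0,y_1]$, and both inequalities follow. ∎

*Proof of part 3 of Theorem 3.* Suppose that $nm^2\le c_0N/(\varepsilon^4\log^3N)$ for a small constant $c_0$. Put
$$k=\lceil\log N\rceil,\qquad\delta=40\varepsilon,\qquad\xi=\sqrt{2nk^3/N},\qquad\lambda_0=\xi/k^3.$$
Then $m\varepsilon^2\xi\le C\sqrt{c_0}$. Since $m\varepsilon^2\ge1$, we have $\xi\le1/32$, and Lemma 6 applies.

Under hypothesis $b$, give the items independent weights $w_x$ from the law that equals $\frac{2n}{Nw}\mu_b(dw)$ on $w>0$ and has its remaining mass at zero. The mass on $w>0$ is at most $2n/(N\lambda_0)=\xi$. Let $p_x=w_x/\Sigma$, where $\Sigma=\sum_xw_x$; if $\Sigma=0$, choose $p$ arbitrarily. The *type* of an item is null, light, or decoy $j$, according as its weight is $0$, $\lambda_b$, or $y_j$.

*The entropies are separated.* Let $G=\sum_xw_x\log(1/w_x)$ and $g_b=\int\log(1/w)\,\mu_b(dw)\in[0,\log N]$. Then $H(p)=\log\Sigma+G/\Sigma$. The variables $\Sigma$ and $G$ have means $2n$ and $2ng_b$. Their variances are at most $2n$, because $w\le1$ and $w\log^2w\le1$. With probability at least $0.98$,
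$$|H(p)-\log(2n)-g_b|\le\frac{C\log N}{\sqrt n}\le\varepsilon,$$
where we used the minimum budget assumed in the theorem. Since $\sum_j\log(1/y_j)\le2k$, Lemma 6 gives
$$g_0-g_1\ge\tfrac12\log(1+\delta)-4\xi\delta\ge\delta/8=5\varepsilon.$$
Thus, an accurate entropy estimator yields a test of $b$.

*The samples are uninformative.* Give the algorithm independent counts $A_x\sim\mathrm{Poisson}(w_x)$. Their total has mean $2n$ and variance at most $4n$, so it is at least $n$ with probability $0.99$. Listing the items with these multiplicities in random order simulates the samples. For $i\ge1$,
$$\mathbb P_b(A_x=i)=\frac{2n}N\int\frac{e^{-w}w^{i-1}}{i!}\,\mu_b(dw).$$
Expand the exponential and cancel the matched moments. Every remaining moment difference is at most one in absolute value. So the laws of the full count vector differ in total variation by at most
$$N\cdot\frac{2n}N\sum_{i+l>k}\frac1{i!\,l!}\le2n\sum_{t>k}\frac{2^t}{t!}=o(1),$$
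since $2n\le N$ and $k\ge\log N$.

*The comparisons are uninformative.* Fix any count vector, and reveal the types of both items before each game. Given the counts, the types are independent, and earlier games involve only items whose types have been revealed. We bound the squared Hellinger distance between the hypotheses for each answer, using part 4 of Lemma 7.

- *The type of an item with count $0$.* The unnormalized posterior weights of the non-null types sum to at most $\xi$, and each changes by a factor $1+O(\delta)$. The null type has weight at least $1-\xi$, which changes by $O(\delta\xi)$. The squared distance is $O(\delta^2\xi)$.

- *The type of an item with count $i\ge1$.* The posterior weights are proportional to $e^{-\lambda_b}\lambda_b^{i-1}$ for the light type and $\omega_{bj}e^{-y_j}y_j^{i-1}$ for decoy $j$. These sum to at least $c/k$, because $y_k=1$. Each decoy weight changes by a factor $1+O(\delta\xi)$. The derivative of $e^{-z/2}z^{(i-1)/2}$ on $[\lambda_0,2\lambda_0]$ is $O(\lambda_0^{-1/2})$, uniformly in $i$. The squared distance is therefore $O(\delta^2\xi^2+k\delta^2\lambda_0)=O(\delta^2\xi)$.

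- *The outcome of a game.* Its law depends on $b$ only when a light item meets a decoy. The squared distance is then $O(\delta^2\lambda_0/y_1)=O(\delta^2\xi)$.

There are at most $3m$ such answers. So the conditional laws of the transcript have squared Hellinger distance $O(m\delta^2\xi)=O(\sqrt{c_0})$. For small $c_0$ and large $N$, the two complete experiments differ by at most $0.1$ in total variation. An accurate estimator would give a test that succeeds with probability at least $2/3-0.03$ under each hypothesis, a contradiction. ∎

## D Standard inequalities

The following facts are standard; see, e.g., [20, Chapter 2]. We write $\mathsf h^2(P,P')\triangleq\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$ and use $\mathsf{TV}$ for total variation distance.

**Lemma 7 (Information Inequalities).**

1. *A test that succeeds with probability $\alpha$ under both $P$ and $P'$ forces $\mathsf{TV}(P,P')\ge2\alpha-1$. Also, $\mathsf{TV}\le\sqrt{\mathsf{KL}/2}$ and $\mathsf{TV}\le\mathsf h$.*
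2. *For Bernoulli laws with means $\theta,\theta'$, we have $\mathsf{KL}\le(\theta-\theta')^2/(\theta'(1-\theta'))$. If their log-odds differ by $\Delta$, then $\mathsf{KL}\le\Delta^2/8$.*
3. *The KL divergence between transcripts of an adaptive algorithm is the expected sum of the conditional divergences of its answers. If each of at most $q$ answers has conditional $\mathsf h^2\le\gamma$ for every history, then the transcripts have $\mathsf h^2\le q\gamma$.*
4. *For nonzero nonnegative vectors $f,g$,*
$$\mathsf h^2\Big(\frac f{\|f\|_1},\frac g{\|g\|_1}\Big)\le\frac4{\|f\|_1}\sum_z\big(\sqrt{f_z}-\sqrt{g_z}\big)^2.$$
5. *(Fano.) Let $\omega$ be uniform on a finite set $\Omega$, and suppose that $\mathsf{KL}(P_\omega\|P_0)\le I$ for all $\omega\in\Omega$. Any decoder recovers $\omega$ with probability at most $(I+\log2)/\log|\Omega|$.*

The comparison between the two histogram distances is also known [21]. We include its short proof.

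**Lemma 8 (Histogram Distances).** *Let $F_p(v)\triangleq|\{x:p_x>v\}|$. Then*
$$d_{\mathsf{sort}}(p,p')=\int_0^\infty|F_p(v)-F_{p'}(v)|\,dv\le2\,d_{\mathsf{EM}}(p,p').$$

*Proof.* Matching the two vectors in decreasing order is optimal, and integrating over levels $v$ gives the identity. Couple $T\sim\Phi_p$ and $T'\sim\Phi_{p'}$ by their quantiles, so that $\mathbb E|T-T'|=d_{\mathsf{EM}}(p,p')$. We have $F_p(v)=\mathbb E[e^{-T}\mathbb 1\{v<e^T\}]$, and
$$\int_0^\infty\big|e^{-T}\mathbb 1\{v<e^T\}-e^{-T'}\mathbb 1\{v<e^{T'}\}\big|\,dv=2\big(1-e^{-|T-T'|}\big)\le2|T-T'|.$$
Taking expectations proves the inequality. ∎
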